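\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}
\DeclareMathOperator{\RE}{Re}
\DeclareMathOperator{\IM}{Im}
\DeclareMathOperator{\cov}{cov}

\title{On the Necessity and Sufficiency of Order-Dependent and Nonlinear Multipliers for Scalar Lurye Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies the Lurye system formed by a time-invariant monotone nonlinearity and a stable, rational, single-input single-output plant with non-positive feedthrough. O'Shea-Zames-Falb (OZF) multipliers were recently shown not to be necessary for its robust stability. We prove that an exact criterion is obtained by letting the multiplier depend on how finitely many signal samples are ordered. In discrete time, uniform robust stability is equivalent to the feasibility of some member of an explicit sequence of finite linear matrix inequalities. In continuous time, it is equivalent to the feasibility of some member of an explicit family of convex frequency-domain conditions. Both criteria also characterise finite-gain absolute stability for slope-restricted nonlinearities and strictly proper plants. In discrete time we show further that no fixed number of samples serves all plants, and we determine the strength of nonlinear multipliers. Those proposed by Su, Seiler, Carrasco and Khong certify no plant beyond the OZF test. In contrast, Lipschitz multipliers built from a two-argument limiter are necessary and sufficient, and they give the exact worst-case gain.
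\end{abstract}

\section{Introduction}

The multipliers of O'Shea~\cite{OShea}, Zames and Falb~\cite{ZF}, and Willems and Brockett~\cite{WB} are the classical means of proving that a linear time-invariant (LTI) plant is stable in feedback with every monotone, or every slope-restricted, nonlinearity; see~\cite{survey} for a survey. The resulting O'Shea-Zames-Falb (OZF) test searches a convex class, which does not depend on the plant, for an element that satisfies a frequency-domain inequality. Carrasco conjectured that this test is also necessary. Su, Seiler, Carrasco and Khong~\cite{Su} examined the conjecture in discrete time and traced the difficulty to the lack of a lossless S-procedure for infinitely many constraints. They also introduced a class of nonlinear multipliers, which they expected to be stronger than the linear ones.

The status of the OZF test has since been settled in discrete time. Kharitenko and Scherer~\cite{KS} proved it exact for a lifted problem that admits nonlinearities of every dimension. For the original scalar problem, Kharitenko~\cite{Kh} disproved the conjecture. He described all quadratic constraints on $N$ samples of a monotone nonlinearity by $(N+1)!$ copositivity conditions, one for each ordering; a related description for the ReLU is given in~\cite{Noori}. He then replaced these conditions by stronger semidefinite ones, and computed a certificate with $N=4$ for a plant that has no OZF multiplier. His test is the closest earlier work to ours, and it was established only as a sufficient condition. The question behind the conjecture has therefore remained: is there an explicit convex multiplier criterion that certifies \emph{every} robustly stable plant? Exact Lyapunov criteria are known for time-varying sector nonlinearities~\cite{MP}, but they do not apply to the time-invariant problem.

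This paper answers the question affirmatively for stable, rational, single-input single-output plants with non-positive feedthrough. Firstly, we prove that in discrete time a subclass of Kharitenko's semidefinite multipliers is necessary and sufficient (Theorem~\ref{th:dt}). For plants with a common exponential bound on the impulse response, $O(\gamma^2\log\gamma)$ samples are enough when the closed-loop gain is at most $\gamma$. Secondly, we obtain a necessary and sufficient frequency-domain criterion in continuous time, which uses the same class together with one OZF multiplier of a fixed form (Theorem~\ref{th:ct}). Thirdly, we construct for each $m$ a robustly stable discrete-time plant that defeats all OZF multipliers combined with all quadratic constraints on $m$ samples (Theorem~\ref{th:lower}). The hierarchy therefore cannot be truncated.

We then return to the nonlinear multipliers of~\cite{Su}, in discrete time. Any multiplier with a single layer of scalar nonlinearities, including those of~\cite{Su}, can be replaced by an OZF multiplier (Theorem~\ref{th:collapse}). A second layer removes all conservatism. The underlying construction gives a lossless S-procedure for the infinite family of monotonicity constraints, with weights that depend on the signal (Theorems~\ref{th:sproc} and~\ref{th:nl}).

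The paper is organised as follows. Section~\ref{sec:pre} fixes the notation and Section~\ref{sec:problem} states the problem. Section~\ref{sec:main} contains the two criteria and the lower bound. Section~\ref{sec:nl} treats nonlinear multipliers. Two preparatory lemmas are proved in the Appendix.

\section{Notation and Preliminaries}\label{sec:pre}

The time axis is $\Z$ or $\R$. In both cases $L_2$ denotes the space of real two-sided signals of finite energy, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. We write $\ell_2$ when only discrete time is meant. A signal is \emph{one-sided} if it vanishes for $t<0$. The truncation $P_\tau$ sets a signal to zero for $t>\tau$, and the shift is $(S_\tau u)_t:=u_{t-\tau}$. The Euclidean norm is $|\cdot|$, the imaginary unit is $j$, and $a_+:=\max\{a,0\}$. A real quadratic form is extended to complex arguments by $Q(x+jx'):=Q(x)+Q(x')$.

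For $0<k<\infty$, let $\cS_k$ be the set of functions $\phi:\R\to\R$ with $\phi(0)=0$ whose difference quotients lie in $[0,k]$. Put $\cS:=\bigcup_k\cS_k$. These functions act on signals pointwise.

We call $(v,w)$ a \emph{monotone pair} if, for almost every $t$, the point $(v_t,w_t)$ lies in a fixed set $\Gamma\subset\R^2$ such that
\[
(0,0)\in\Gamma,\qquad (a-a')(b-b')\ge0\quad\forall (a,b),(a',b')\in\Gamma .
\]
For sequences, these are the similarly ordered and unbiased pairs of~\cite{WB}. Let $\cG$ and $\cG_N$ denote the monotone pairs in $L_2\times L_2$ and in $\R^N\times\R^N$, respectively.

The pairs $(v,\phi v)$, $(v,0)$ and $(0,w)$ are monotone. Monotone pairs remain monotone after a shift, and after multiplication by a real scalar or by an indicator function. Moreover,
\begin{equation}\label{eq:interp}
(v,w)\text{ is a monotone pair}\iff w=\phi(v+w/k)\text{ for some }\phi\in\cS_k .
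\end{equation}
Indeed, $\Gamma$ has the two properties above exactly when $\{(a+b/k,b):(a,b)\in\Gamma\}$ is a graph through the origin with slopes in $[0,k]$. Such a graph extends to $\R$ by continuity, linear interpolation and constant continuation. This change of variables is due to Minty~\cite{Minty}.

\section{Problem Formulation}\label{sec:problem}

The Lurye system $[G,\phi]$ is
\begin{equation}\label{eq:loop}
v=Gw+e,\qquad w=\phi v,
\end{equation}
where $e$ is one-sided and has finite energy on bounded intervals. The following assumption is in force throughout.

\begin{assumption}\label{as:G}
The plant $G$ is single-input single-output, causal and LTI. Its transfer function is real-rational and stable, and its direct feedthrough $g_0$ satisfies $g_0\le0$.
\end{assumption}

We write $\hat G(\omega)$ for the frequency response. In discrete time $\hat G(\omega)=\sum_{k\ge0}g_ke^{-j\omega k}$, and $\|g\|_1:=\sum_k|g_k|$. For $\phi\in\cS$ the function $x\mapsto x-g_0\phi(x)$ has a Lipschitz inverse. Hence \eqref{eq:loop} is a recursion, or a Volterra equation with a Lipschitz nonlinearity, and it has a unique solution that depends causally on $e$.

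\begin{definition}
$[G,\phi]$ is \underline{stable} with gain $\gamma$ if $\|P_\tau w\|\le\gamma\|P_\tau e\|$ for all $e$ and $\tau$. It is \underline{uniformly robustly stable} over $\cS$ if one finite $\gamma$ serves all $\phi\in\cS$. The least such $\gamma$ is denoted $\gamma_*(G)$, and $\gamma_*(G):=\infty$ if there is none.
\end{definition}

\begin{definition}
A discrete-time \underline{OZF multiplier} is an LTI operator $M$ with
\[
\hat M(\omega)=c_0+\sum_{k\ne0}c_k(1-e^{-j\omega k}),\qquad c_k\ge0,\quad \sum_{k\in\Z}c_k<\infty .
\]
The plant passes the \underline{OZF test} if, for some such $M$, $\RE\{\hat M(\omega)\hat G(\omega)\}<0$ for all $\omega$.
\end{definition}

The next three lemmas hold on both time axes. The first two are proved in the Appendix.

\begin{lemma}\label{le:gain}
For $0<\gamma<\infty$ the following are equivalent:
\begin{itemize}
\item[(a)] $\gamma_*(G)\le\gamma$;
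\item[(b)] $\|w\|\le\gamma\|v-Gw\|$ for all $(v,w)\in\cG$;
\item[(c)] $\|P_\tau w\|\le\gamma\|P_\tau(v-Gw)\|$ for all $(v,w)\in\cG$ and all $\tau$.
\end{itemize}
\end{lemma}

By (c), the gain bound holds for every solution of \eqref{eq:loop} with any monotone $\phi$ through the origin. Nothing is lost, then, by taking the elements of $\cS$ to be Lipschitz. Setting $v=0$ in (b) gives
\begin{equation}\label{eq:lowerG}
|\hat G(\omega)|\ge1/\gamma\qquad\forall\omega .
\end{equation}

The second lemma covers the classical absolute stability problem, in which no uniformity is assumed.

\begin{lemma}\label{le:abs}
Let $G_0$ be rational, stable and strictly proper, and let $0<k<\infty$. Then $[G_0,\phi]$ is stable for every $\phi\in\cS_k$ if and only if $\gamma_*(G_0-1/k)<\infty$.
\end{lemma}

The third is the usual sufficient condition in terms of an integral quadratic constraint~\cite{MR}.

\begin{lemma}\label{le:iqc}
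Let $F$ be a quadratic form on $L_2\times L_2$ with $|F(x)|\le c\|x\|^2$. Suppose that $F\ge0$ on $\cG$ and that, for some $\epsilon>0$, $F(Gw,w)\le-\epsilon\|w\|^2$ for all $w$. Then $\gamma_*(G)$ is at most a finite number that depends only on $c/\epsilon$ and an upper bound for $\|G\|$.
\end{lemma}
\begin{proof}
For $(v,w)\in\cG$ and $e:=v-Gw$,
\[
0\le F(Gw+e,w)\le-\epsilon\|w\|^2+2c(1+\|G\|)\|w\|\|e\|+c\|e\|^2 .
\]
This gives condition (b) of Lemma~\ref{le:gain}.
\end{proof}

The converse of Lemma~\ref{le:iqc} is trivial, since one may take $F=\gamma^2\|v-Gw\|^2-\|w\|^2$. Checking that this $F$ is non-negative on $\cG$, however, is the original problem. We seek a class of forms that are non-negative on $\cG$ \emph{by construction}, that is described by linear matrix inequalities (LMIs) not involving the plant, and that certifies every $G$ with $\gamma_*(G)<\infty$.

\section{Main Results}\label{sec:main}

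This section has four parts. We first define the multipliers and give a way of producing them. We then prove the criterion in discrete time, and transfer it to continuous time. Finally, we show that the number of samples cannot be bounded.

\subsection{Order-Dependent Multipliers}

Index $x\in\R^N$ by $0,\dots,N-1$ and put $x_N:=0$. For a permutation $\sigma$ of $\{0,\dots,N\}$, define the invertible matrix $\Delta_\sigma\in\R^{N\times N}$ and the cone $C_\sigma$ by
\[
(\Delta_\sigma x)_r:=x_{\sigma(r)}-x_{\sigma(r-1)}\quad(1\le r\le N),\qquad C_\sigma:=\{x:\Delta_\sigma x\ge0\}.
\]
Sorting the points $(v_i,w_i)$ by $v_i+w_i$ shows that $\cG_N=\bigcup_\sigma C_\sigma\times C_\sigma$, as in~\cite{Kh}. The multipliers that preserve positivity for the single ordering $\sigma$ are
\begin{align*}
\cM_\sigma&:=\{M\in\R^{N\times N}:w^TMv\ge0\ \ \forall v,w\in C_\sigma\}\\
&\phantom{:}=\{\Delta_\sigma^T\Lambda\Delta_\sigma:\Lambda\text{ has non-negative entries}\}.
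\end{align*}
The matrices that belong to $\cM_\sigma$ for \emph{all} $\sigma$ are the doubly hyperdominant ones~\cite{WB}, which lead to the OZF test. We allow a different matrix for each ordering.

\begin{definition}
$\cK_N$ is the set of quadratic forms $Q$ on $\R^N\times\R^N$ with the following property: for each $\sigma$ there is an $M_\sigma\in\cM_\sigma$ such that
\begin{equation}\label{eq:KN}
Q(v,w)\ge w^TM_\sigma v\qquad\forall v,w\in\R^N .
\end{equation}
\end{definition}

The vectors in \eqref{eq:KN} are unconstrained, so $\cK_N$ is a convex cone described by $(N+1)!$ LMIs of size $2N$ together with sign constraints. Every $Q\in\cK_N$ is non-negative on $\cG_N$. Adding a positive semidefinite form preserves membership, and ignoring the last sample embeds $\cK_N$ in $\cK_{N+1}$. The cone $\cK_N$ is contained in the class of~\cite[eq.~(9)]{Kh}, which also admits products of two gaps of $v$ or of two gaps of $w$.

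For a general quadratic form, replacing non-negativity on a cone by an LMI is conservative. The following lemma identifies a family of forms for which it is harmless.

\begin{lemma}\label{le:key}
Let $E:\R^N\times\R^N\to\R^n$ be linear and let $p,q\in\R^N$. Suppose that
\begin{equation}\label{eq:linbound}
\sum_i|p_i||v_i|+\sum_i|q_i||w_i|\le2|E(v,w)|\qquad\forall(v,w)\in\cG_N .
\end{equation}
Then the form $|E(v,w)|^2-(p^Tv)(q^Tw)$ belongs to $\cK_N$.
\end{lemma}
\begin{proof}
Fix $\sigma$. No coordinate changes sign on $C_\sigma\times C_\sigma$, so the left side of \eqref{eq:linbound} agrees there with a linear function $\ell$. Let $X$ be the convex hull of the $2N$ generators of this cone. By the minimax theorem,
\[
\max_{|\lambda|\le1}\,\min_{x\in X}\big(2\lambda^TEx-\ell(x)\big)=\min_{x\in X}\big(2|Ex|-\ell(x)\big)\ge0 .
\]
Take a maximiser $\lambda$ and write $2\lambda^TE(v,w)=a^Tv+b^Tw$. By homogeneity, $a^Tv+b^Tw\ge\ell(v,w)$ on $C_\sigma\times C_\sigma$. Setting first $w=0$ and then $v=0$ gives
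\[
a^Tv\ge|p^Tv|,\qquad b^Tw\ge|q^Tw|\qquad\forall v,w\in C_\sigma .
\]
Hence $M_\sigma:=ba^T-qp^T$ belongs to $\cM_\sigma$. For arbitrary $v,w\in\R^N$,
\[
(a^Tv)(b^Tw)\le\tfrac14(a^Tv+b^Tw)^2=\big(\lambda^TE(v,w)\big)^2\le|E(v,w)|^2 .
\]
Subtracting $(p^Tv)(q^Tw)$ from both ends gives \eqref{eq:KN}.
\end{proof}

\subsection{Robust Stability in Discrete Time}

To apply Lemma~\ref{le:key} we must turn a gain bound into an estimate for individual samples. We do this with exponential weights. That finite gain yields exponential decay is a familiar principle~\cite{MR,SZK}; we need the following explicit version on a finite window.

Let $G$ be a discrete-time plant with $\gamma_*(G)\le\gamma<\infty$. Since $g_k$ decays exponentially, there is a $\rho\in(0,1)$ such that
\begin{equation}\label{eq:rho}
4\gamma^2\|g\|_1\sum_{k\ge0}|g_k|(\rho^{-k}-1)\le1 .
\end{equation}
Put $\beta:=\sum_k|g_k|\rho^{-k}$, and note that $\gamma\beta\ge1$ by \eqref{eq:lowerG}. We regard the index $i$ of a vector in $\R^N$ as a delay, and define
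\[
e_i:=v_i-\sum_{l=i}^{N-1}g_{l-i}w_l\quad(0\le i<N),\qquad |x|_\rho^2:=\sum_{i=0}^{N-1}\rho^i|x_i|^2 .
\]

\begin{lemma}\label{le:weight}
For every $N$ and every $(v,w)\in\cG_N$, we have $|w|_\rho\le2\gamma|e|_\rho$.
\end{lemma}
\begin{proof}
All indices $i,l$ lie in $\{0,\dots,N-1\}$. Given an integer $s\ge0$, form the pair of signals that equals $(v_i,w_i)$ at time $-i$ for $i\le s$ and vanishes at all other times. This pair belongs to $\cG$. Lemma~\ref{le:gain}(c) with $\tau=0$, followed by the Cauchy-Schwarz inequality, gives
\begin{align*}
\sum_{i\le s}w_i^2&\le\gamma^2\sum_{i\le s}\Big(e_i+\sum_{l>s}g_{l-i}w_l\Big)^2\\
&\le2\gamma^2\sum_{i\le s}e_i^2+2\gamma^2\|g\|_1\sum_{i\le s<l}|g_{l-i}|w_l^2 .
\end{align*}
Multiply by $(1-\rho)\rho^s$ and sum over $s\ge0$ to obtain
\[
|w|_\rho^2\le2\gamma^2|e|_\rho^2+2\gamma^2\|g\|_1\sum_l\rho^lw_l^2\sum_{i<l}|g_{l-i}|\big(\rho^{-(l-i)}-1\big).
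\]
By \eqref{eq:rho}, the last term is at most $\frac12|w|_\rho^2$.
\end{proof}

For a quadratic form $Q$ on $\R^N\times\R^N$, and for $\zeta\in\C$ and $\theta\in\R$, define
\[
\hat Q(\zeta,\theta):=Q\big(\zeta z(\theta),z(\theta)\big),\qquad z(\theta):=\big(1,e^{-j\theta},\dots,e^{-j(N-1)\theta}\big)^T .
\]

\begin{lemma}\label{le:cert}
For every $N$, the form $Q(v,w):=14\gamma^2\beta^2|e|_\rho^2-v_0^2$ belongs to $\cK_N$. It satisfies
\begin{equation}\label{eq:symbol}
\hat Q(\zeta,\theta)\le\frac{28\gamma^2\beta^2}{1-\rho}\Big(|\zeta-\hat G(\theta)|^2+\beta^2\rho^N\Big)-|\zeta|^2\qquad\forall\zeta\in\C,\ \theta\in\R .
\end{equation}
\end{lemma}
\begin{proof}
On $\cG_N$, Lemma~\ref{le:weight} gives $|w_l|\le2\gamma\rho^{-l}|e|_\rho$. Therefore
\[
|v_0|+\sum_l|g_l||w_l|\le|e_0|+2\sum_l|g_l||w_l|\le(1+4\gamma\beta)|e|_\rho\le5\gamma\beta|e|_\rho .
\]
Apply Lemma~\ref{le:key} with $p=(1,0,\dots,0)^T$, $q=(g_0,\dots,g_{N-1})^T$ and $E(v,w)=\frac52\gamma\beta\,(\rho^{i/2}e_i)_i$. Since $q^Tw=v_0-e_0$, the form
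\[
Q':=\tfrac{25}{4}\gamma^2\beta^2|e|_\rho^2-v_0(v_0-e_0)
\]
belongs to $\cK_N$. For all $v,w$,
\[
Q-2Q'=\tfrac32\gamma^2\beta^2|e|_\rho^2+v_0^2-2v_0e_0\ge(v_0-e_0)^2\ge0,
\]
so $Q\in\cK_N$ as well.

At $(v,w)=(\zeta z(\theta),z(\theta))$ we have
\[
|e_i|=\Big|\zeta-\sum_{k<N-i}g_ke^{-j\theta k}\Big|\le|\zeta-\hat G(\theta)|+\beta\rho^{N-i}.
\]
Since $\sum_i\rho^i\le1/(1-\rho)$ and $\sum_i\rho^{2N-i}\le\rho^N/(1-\rho)$, this proves \eqref{eq:symbol}.
\end{proof}

\begin{theorem}\label{th:dt}
Let $G$ be a discrete-time plant satisfying Assumption~\ref{as:G}. Then $[G,\phi]$ is uniformly robustly stable over $\cS$ if and only if there exist $N\ge1$ and $Q\in\cK_N$ such that
\begin{equation}\label{eq:fdi}
\hat Q\big(\hat G(\omega),\omega\big)<0\qquad\forall\omega\in[0,2\pi].
\end{equation}
If $|g_k|\le C\varrho^k$ for all $k$, where $0<\varrho<1$, and $\gamma_*(G)\le\gamma$ with $2\le\gamma<\infty$, then one may take $N\le c\gamma^2\log\gamma$. Here $c$ depends only on $C$ and $\varrho$.
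\end{theorem}
\begin{proof}
($\Leftarrow$) The bounded quadratic form
\begin{equation}\label{eq:F}
F(v,w):=\sum_{t\in\Z}Q\big((v_{t-i})_{i=0}^{N-1},(w_{t-i})_{i=0}^{N-1}\big)
\end{equation}
is non-negative on $\cG$, term by term. By Parseval's identity,
\[
F(Gw,w)=\frac1{2\pi}\int_0^{2\pi}\hat Q\big(\hat G(\omega),\omega\big)|\hat w(\omega)|^2\,d\omega .
\]
The left side of \eqref{eq:fdi} is continuous, hence at most some $-\epsilon<0$. Lemma~\ref{le:iqc} applies.

($\Rightarrow$) Take $Q$ from Lemma~\ref{le:cert}. By \eqref{eq:symbol} and \eqref{eq:lowerG}, condition \eqref{eq:fdi} holds as soon as
\begin{equation}\label{eq:N}
28\gamma^4\beta^4\rho^N<1-\rho .
\end{equation}

For the last claim, let $\rho\ge(1+\varrho)/2$. Then $\beta\le2C/(1-\varrho)$, and the sum in \eqref{eq:rho} is at most $2C(1-\rho)/(1-\varrho)^2$. Hence \eqref{eq:rho} holds with $1-\rho=c_0/\gamma^2$, where $c_0>0$ depends only on $C$ and $\varrho$. Solving \eqref{eq:N} for $N$ gives the bound.
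\end{proof}

For each $N$ the test is a finite system of LMIs. To see this, let $(\mathsf A,\mathsf B,\mathsf C,\mathsf D)$ be a realisation, with $\mathsf A$ Schur, of the system that maps $w$ to the last $N$ samples of $(Gw,w)$. By the strict Kalman-Yakubovich-Popov lemma~\cite{Rantzer}, \eqref{eq:fdi} holds if and only if some symmetric $X$ satisfies
\begin{equation}\label{eq:kyp}
(\mathsf A\xi+\mathsf Bu)^TX(\mathsf A\xi+\mathsf Bu)-\xi^TX\xi+Q(\mathsf C\xi+\mathsf Du)<0\quad\forall(\xi,u)\ne0 .
\end{equation}
Conditions \eqref{eq:KN} and \eqref{eq:kyp} are jointly linear in $X$, $Q$ and the matrices $M_\sigma$.

\begin{corollary}\label{cor:margin}
Let $G_0$ be a rational, stable, strictly proper discrete-time plant and let $0<k<\infty$. Then $[G_0,\phi]$ is stable for every $\phi\in\cS_k$ if and only if the LMIs \eqref{eq:KN} and \eqref{eq:kyp} for $G=G_0-1/k$ are feasible for some $N$. Consequently, the supremum of the slopes certified with $N$ samples is non-decreasing in $N$ and tends to the exact absolute stability margin.
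\end{corollary}
\begin{proof}
Combine Lemma~\ref{le:abs}, Theorem~\ref{th:dt} and the embedding of $\cK_N$ in $\cK_{N+1}$.
\end{proof}

\subsection{Robust Stability in Continuous Time}

In continuous time we apply $Q$ to samples spaced $h$ apart. Such a constraint cannot distinguish the frequencies $\omega$ and $\omega+2\pi/h$. One high-pass OZF multiplier is enough to repair this.

\begin{theorem}\label{th:ct}
Let $G$ be a continuous-time plant satisfying Assumption~\ref{as:G}. Then $[G,\phi]$ is uniformly robustly stable over $\cS$ if and only if there exist $N\ge1$, $h>0$, $Q\in\cK_N$, $\alpha\ge0$ and $\epsilon>0$ such that
\begin{equation}\label{eq:fdict}
\hat Q\big(\hat G(\omega),\omega h\big)+\alpha\,\frac{h^2\omega^2}{1+h^2\omega^2}\,\RE\hat G(\omega)\le-\epsilon\qquad\forall\omega\in\R .
\end{equation}
In particular, if $G=G_0-1/k$ with $G_0$ strictly proper and $0<k<\infty$, this condition is equivalent to the stability of $[G_0,\phi]$ for every $\phi\in\cS_k$.
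\end{theorem}
\begin{proof}
Write $m_h(\omega):=h^2\omega^2/(1+h^2\omega^2)$.

($\Leftarrow$) The function $m_h$ is the frequency response of $Mv:=v-\kappa*v$, where $\kappa(t):=e^{-|t|/h}/(2h)$. For $(v,w)\in\cG$,
\[
\langle Mv,w\rangle=\tfrac12\iint\kappa(t-s)(v_t-v_s)(w_t-w_s)\,ds\,dt\ge0 .
\]
By \eqref{eq:fdict} and Parseval's identity, Lemma~\ref{le:iqc} applies to
\[
F(v,w):=\int Q\big((v_{t-ih})_i,(w_{t-ih})_i\big)\,dt+\alpha\langle Mv,w\rangle .
\]

($\Rightarrow$) Let $\gamma_*(G)\le\gamma<\infty$ and write $Gw=g_0w+f*w$. The kernel $f$ and its derivative decay exponentially on $[0,\infty)$. Letting $\omega\to\infty$ in \eqref{eq:lowerG} shows that $g_0\le-1/\gamma$.

For $0<h\le1$, let $G_h$ be the zero-order-hold discretisation of $G$. Its coefficients are $g_0$ and $g_k:=\int_{(k-1)h}^{kh}f(t)\,dt$ for $k\ge1$, and it satisfies Assumption~\ref{as:G}. Let $H$ be the hold operator, $(Hw)_{nh+s}:=w_n$ for $0\le s<h$. For each such $s$, the sequence $n\mapsto(GHw-HG_hw)_{nh+s}$ is the convolution of $w$ with a sequence whose $\ell_1$ norm is at most
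\[
\int_0^s|f(t)|\,dt+\int_0^\infty|f(t+s)-f(t)|\,dt\le c_1h,
\]
where $c_1:=\sup|f|+\int_0^\infty|f'|$. Hence $\|GHw-HG_hw\|\le c_1h\|Hw\|$. The operator $H$ preserves monotone pairs, and $\|Hw\|=\sqrt h\,\|w\|$. Lemma~\ref{le:gain}(b) for $G$ therefore gives
\[
\|w\|\le\gamma\big(\|v-G_hw\|+c_1h\|w\|\big)
\]
for every monotone pair in $\ell_2\times\ell_2$. Thus $\gamma_*(G_h)\le2\gamma$ for all small $h$.

Next put $\rho:=e^{-bh}$. Then $\|g\|_1\le|g_0|+\int|f|$ and
\[
\sum_k|g_k|(\rho^{-k}-1)\le\int_0^\infty|f(t)|\big(e^{b(t+1)}-1\big)\,dt .
\]
The right side tends to zero with $b$. We can therefore fix $b>0$, independently of $h$, so that \eqref{eq:rho} holds for $G_h$ and the gain $2\gamma$. The corresponding $\beta$ is bounded independently of $h$. Choose $N$ with $\rho^N\le h^2$, and let $Q\in\cK_N$ be the form that Lemma~\ref{le:cert} provides for $G_h$.

The two frequency responses satisfy
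\[
|\hat G(\omega)-\hat G_h(\omega h)|=\Big|\int_0^\infty f(t)\big(e^{-j\omega t}-e^{-j\omega h\lceil t/h\rceil}\big)dt\Big|\le\min\{|\omega|h,2\}\int|f| ,
\]
and $\min\{|\omega|h,2\}^2\le5m_h(\omega)$. Also $1-\rho\ge bh/2$ for small $h$. Use \eqref{eq:symbol} for $G_h$ with $\zeta=\hat G(\omega)$ and $\theta=\omega h$, and use \eqref{eq:lowerG} for $G$. This yields a constant $c_2$, independent of $h$, such that
\[
\hat Q\big(\hat G(\omega),\omega h\big)\le\frac{c_2}{h}\,m_h(\omega)+c_2h-\gamma^{-2}\qquad\forall\omega\in\R .
\]

Choose $\Omega$ such that $\RE\hat G(\omega)\le-1/(2\gamma)$ for $|\omega|\ge\Omega$, and set $\alpha:=2\gamma c_2/h$. For $|\omega|\ge\Omega$, the left side of \eqref{eq:fdict} is at most $c_2h-\gamma^{-2}$. For $|\omega|\le\Omega$ we have $m_h(\omega)\le h^2\Omega^2$, so it is at most
\[
c_2h\big(1+\Omega^2+2\gamma\|G\|\Omega^2\big)-\gamma^{-2}.
\]
Both bounds are negative for small $h$. The final statement follows from Lemma~\ref{le:abs}.
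\end{proof}

For fixed $N$ and $h$, condition \eqref{eq:fdict} is convex in $(Q,\alpha,\epsilon)$. It involves delays, and we do not claim that it reduces to a finite LMI.

\subsection{Tests with a Bounded Number of Samples}\label{sec:lower}

The counterexample in~\cite{Kh} is certified with four samples. One might hope that OZF multipliers, supplemented by constraints on some fixed number of samples, would always suffice. We now rule this out in discrete time, even when the samples are taken at arbitrary delays and all valid constraints on them are admitted.

\begin{definition}
A discrete-time plant \underline{passes an $m$-sample test} if there are an OZF multiplier $M$, finitely many quadratic forms $Q_\nu$ that are non-negative on $\cG_m$, and delays $k^\nu\in\Z^m$, such that
\begin{equation}\label{eq:mtest}
\RE\{\hat M(\omega)\hat G(\omega)\}+\sum_\nu Q_\nu\big(\hat G(\omega)z_\nu(\omega),z_\nu(\omega)\big)<0\qquad\forall\omega ,
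\end{equation}
where $z_\nu(\omega):=(e^{-j\omega k^\nu_i})_{i=1}^m$.
\end{definition}

The construction uses Singer's theorem~\cite{Singer}. For every prime $q$, with $n:=q^2+q+1$, there is a set $D\subset\Z_n$ of $q+1$ residues such that each non-zero residue equals $a-b$ for exactly one pair $(a,b)\in D\times D$. Writing $\omega_a:=2\pi a/n$ and expanding the square gives
\begin{equation}\label{eq:singer}
\Big|\sum_{a\in D}e^{-j\omega_ak}\Big|^2=q\qquad\text{whenever }n\nmid k .
\end{equation}
The number $n$ is odd, and $|D+D|\le(q+1)(q+2)/2<n$. We may therefore translate $D$ so that $0\notin D+D$. Then $D$ and $-D$ are disjoint, and $0\notin D$.

For vectors in $\R^n$, let $\E$ denote the average of the entries. Put $|x|_p:=(\E|x|^p)^{1/p}$ for $p\ge1$, and $\cov(v,w):=\E(vw)-\E v\,\E w$, with powers and products taken entrywise. Let $\chi_a:=z(\omega_a)\in\C^n$. Define a real skew-symmetric matrix $J$ by
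\[
J\chi_a=-j\chi_a\ \ (a\in D),\qquad J\chi_a=j\chi_a\ \ (a\in-D),\qquad J\chi_a=0\ \ \text{otherwise}.
\]

\begin{lemma}\label{le:singer}
With $y:=v+w$, the following form is non-negative on $\cG_n$:
\[
Q_D(v,w):=108\big(\cov(v,w)+\E(vw)\big)+\tfrac14\E y^2-\E(w\,Jy).
\]
\end{lemma}
\begin{proof}
We start with a standard fourth-moment bound (cf.~\cite{Rudin}). We have $Jy=2\RE u$, where $u$ is a combination of the $\chi_a$ with $a\in D$, and $|u|_2^2\le\frac12|y|_2^2$. Within $D$, the equation $a+b=c+d$ forces $\{a,b\}=\{c,d\}$. Expanding $\E|u|^4$ therefore gives $|u|_4^4\le2|u|_2^4$. Hence $|Jy|_4\le2|y|_2$.

Let $(v,w)\in\cG_n$. List the indices so that $v$ and $w$ are both non-decreasing. Subtract from $v$, $w$ and $y$ their values at the middle index, and call the results $v'$, $w'$ and $y'$. Each of $v'$ and $w'$ is a non-negative combination of vectors $1_A$ and $-1_B$, where $A$ is a final and $B$ an initial segment of the list, each of length less than $n/2$. Consider two such vectors, with relative lengths $s\le t\le\frac12$. Their covariance is $s(1-t)$ if they are of the same type and $st$ otherwise, so it is at least $st$ in both cases. By bilinearity,
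\[
\cov(v,w)\ge|v'|_1|w'|_1 .
\]
Furthermore, $v'w'\ge0$, and the median of $y$ lies within one standard deviation of its mean. Thus $|v'|_2|w'|_2\le\frac12|y'|_2^2\le|y|_2^2$.

The vector $Jy$ is orthogonal to $y$ and to the constants, so $\E(w\,Jy)=\E(w'Jy)=-\E(v'Jy)$. H\"older's inequality and the bound $|x|_{4/3}^2\le|x|_1|x|_2$ now give
\[
|\E(w\,Jy)|^2\le|Jy|_4^2\,|v'|_{4/3}|w'|_{4/3}\le4\cov(v,w)^{1/2}|y|_2^3 .
\]
By the weighted arithmetic-geometric mean inequality,
\[
|\E(w\,Jy)|\le\big(432\cov(v,w)\big)^{1/4}\big(\tfrac13\E y^2\big)^{3/4}\le108\cov(v,w)+\tfrac14\E y^2 .
\]
Since $\E(vw)\ge0$, the claim follows.
\end{proof}

\begin{theorem}\label{th:lower}
There is an absolute constant $c$ with the following property. For every $m\ge1$, some discrete-time plant $G$ satisfying Assumption~\ref{as:G} has order at most $cm^2$, has $\|G\|\le3$ and $\gamma_*(G)\le c$, and passes no $m$-sample test.
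\end{theorem}
\begin{proof}
Put $\eta:=10^{-3}$ and $r:=1+\eta$. By Bertrand's postulate there is a prime $q$ between $(40m/\eta)^2$ and twice that number. Let $\epsilon:=q^{-1/2}$, so that $40m\epsilon\le\eta$. For a small $\delta>0$ define
\[
u_a:=e^{j(\omega_a-\delta)},\qquad f_a(z):=\frac{2jr\,\delta\,u_a}{z-(1-\delta)u_a}\qquad(a\in D).
\]
Let $G$ have the transfer function $-1+\sum_{a\in D}\big(f_a(z)+\overline{f_a(\bar z)}\big)$. This plant satisfies Assumption~\ref{as:G}, and its order is at most $2(q+1)$.

As $\delta\to0$, the function $f_a(e^{j\omega})$ tends to zero uniformly outside any neighbourhood of $\omega_a$. Its range is the circle with diameter $2jr[-\delta/(2-\delta),1]$, which tends to $O:=\{\xi:|\xi-jr|=r\}$. Also $f_a(e^{j\omega_a})\to2jr/(1+j)=r(1+j)$, and hence
\begin{equation}\label{eq:zeta}
\zeta_a:=\hat G(\omega_a)\longrightarrow\zeta:=\eta+jr\qquad(a\in D).
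\end{equation}

\emph{The plant is robustly stable.} Consider any sequence along which $\delta\to0$, $\omega\to\omega_\infty$ and $\hat G(\omega)+1\to\xi$. Up to complex conjugation, there are two cases. Either $\xi=0$, or $\omega_\infty=\omega_a$ for some $a\in D$ and $\xi\in O$.

In the first case $y=0$, and $\hat Q_D(-1,\omega_\infty)\le-108$. In the second case $|\xi|^2=2r\IM\xi$. With $b:=1-r/2=0.4995$ we obtain
\begin{align*}
\hat Q_D(\xi-1,\omega_a)&=216(\RE\xi-1)+\tfrac14|\xi|^2-\IM\xi\\
&=216(\RE\xi-1)-b\IM\xi\\
&\le-216-br+r\sqrt{216^2+b^2}\\
&\le216\eta-br+rb^2/432<-0.28 .
\end{align*}
In both cases $|\xi-1|\le r+\sqrt{1+r^2}<3$.

By compactness, for all small $\delta$ we have $\|G\|\le3$ and $\hat Q_D(\hat G(\omega),\omega)\le-\frac14$ for every $\omega$. Form $F$ from $Q_D$ as in \eqref{eq:F}. It is non-negative on $\cG$ by Lemma~\ref{le:singer}. Since $|Q_D|$ is at most an absolute constant times $\E(v^2+w^2)$, the norm of $F$ is bounded by the same constant. Lemma~\ref{le:iqc} now bounds $\gamma_*(G)$ by an absolute constant.

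\emph{No $m$-sample test is passed.} By \eqref{eq:zeta} we may decrease $\delta$ until $|\zeta_a-\zeta|\le\epsilon$ for all $a\in D$. We show that each term on the left of \eqref{eq:mtest} has a non-negative average over the frequencies $\omega_a$, $a\in D$. Write $\operatorname{av}$ for this average. Since $1\le|\zeta|\le1.01$, \eqref{eq:singer} gives, for $n\nmid k$,
\begin{equation}\label{eq:small}
|\operatorname{av}e^{-j\omega_ak}|\le\epsilon,\quad|\operatorname{av}\zeta_ae^{-j\omega_ak}|\le3\epsilon,\quad\big|\operatorname{av}|\zeta_a|^2e^{-j\omega_ak}\big|\le5\epsilon .
\end{equation}
We have $\operatorname{av}\RE\zeta_a\ge\eta-\epsilon>0$. The average of $\RE\{(1-e^{-j\omega_ak})\zeta_a\}$ is zero if $n\mid k$, and is at least $\eta-4\epsilon>0$ otherwise. This settles the OZF term.

Now fix $\nu$. Put $x_a:=(\zeta_az_\nu(\omega_a),z_\nu(\omega_a))$ and $Z:=\operatorname{av}\RE(x_ax_a^*)$. It suffices to write $Z$ as a non-negative combination of matrices $xx^T$ with $x\in\cG_m$. If two delays are congruent modulo $n$, the corresponding samples agree in every $x_a$. Repeating a sample preserves monotone pairs, so we may assume that there are at most $m$ delays and that they are distinct modulo $n$.

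Partition $Z$ into $2\times2$ blocks, one block row for each sample $(v_i,w_i)$. By \eqref{eq:small}, the entries of the off-diagonal blocks are at most $5\epsilon$ in modulus. Each diagonal block is entrywise within $3\epsilon$ of
\[
Z_0:=\begin{bmatrix}|\zeta|^2&\eta\\ \eta&1\end{bmatrix}.
\]
Let $\mathbf v_i$ and $\mathbf w_i$ be the unit vectors of the coordinates $v_i$ and $w_i$. For $i\ne l$, the vectors $\mathbf v_i\pm\mathbf v_l$, $\mathbf w_i\pm\mathbf w_l$ and $\mathbf v_i+\mathbf w_i\pm\mathbf w_l$ are monotone pairs. With $[x]:=xx^T$, consider the matrices
\[
[\mathbf v_i\pm\mathbf v_l],\qquad[\mathbf w_i\pm\mathbf w_l],\qquad[\mathbf v_i+\mathbf w_i\pm\mathbf w_l]+[\mathbf w_i\mp\mathbf w_l].
\]
Outside the diagonal blocks, each has only one symmetric pair of non-zero entries. These equal $\pm1$ and are located at $(v_i,v_l)$, $(w_i,w_l)$ and $(v_i,w_l)$, respectively. The remaining entries lie in $[0,2]$ and are confined to the $i$th and $l$th diagonal blocks.

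Subtract these matrices from $Z$, with coefficients in $[0,5\epsilon]$, so as to remove all off-diagonal blocks. Each diagonal block is affected at most $4(m-1)$ times, so it ends up entrywise within $40m\epsilon\le\eta$ of $Z_0$. Its off-diagonal entry then lies in $[0,2\eta]$, and its diagonal entries are at least $1-\eta$. Such a block is a non-negative combination of $[\mathbf v_i+\mathbf w_i]$, $[\mathbf v_i]$ and $[\mathbf w_i]$. This gives the required decomposition of $Z$, so \eqref{eq:mtest} cannot hold.
\end{proof}

\section{Robust Stability with Nonlinear Multipliers}\label{sec:nl}

Time is discrete throughout this section. We call a map $\Pi:\ell_2\to\ell_2$ a \emph{multiplier} if $\langle\Pi v,w\rangle\ge0$ for all $(v,w)\in\cG$. It is \emph{suitable} for $G$ if there is an $\epsilon>0$ such that
\begin{equation}\label{eq:suitable}
\langle\Pi Gw,w\rangle\le-\epsilon\|w\|^2\qquad\text{for all one-sided }w\in\ell_2 .
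\end{equation}
The multipliers of~\cite[Section~5]{Su} have the form $\Pi=M\phi_0+\psi$. Here $M$ is linear and doubly hyperdominant, $\phi_0\in\cS$, and $\psi$ is a bounded, memoryless, Lipschitz, possibly time-varying sector nonlinearity. It was proposed there to look for a plant that has a suitable multiplier of this form but fails the OZF test. Our first result shows that no such plant exists, even for a much larger class.

\begin{theorem}\label{th:collapse}
Let $G$ be a discrete-time plant satisfying Assumption~\ref{as:G}, and let
\[
\Pi v=\sum_{i=1}^nA_i\,\psi_i(B_iv).
\]
Here $A_i$ and $B_i$ are bounded linear operators on $\ell_2$, and $(\psi_iu)_t=\psi_i(u_t,t)$, where $\psi_i(x,t)$ is continuous in $x$ and $|\psi_i(x,t)|\le C|x|$. If $\Pi$ is a multiplier suitable for $G$, then $G$ passes the OZF test.
\end{theorem}
\begin{proof}
Fix $\epsilon$ as in \eqref{eq:suitable}. The multipliers that satisfy \eqref{eq:suitable} are closed under averaging and under pointwise weak limits. They are also closed under the maps $\Pi\mapsto s^{-1}\Pi(s\,\cdot)$ for real $s\ne0$, and $\Pi\mapsto S_{-\tau}\Pi S_\tau$ for $\tau\ge0$.

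First average over the scales $s=\pm e^u$, with both signs equally weighted and $u$ uniform on $[0,T]$. For $x\ne0$, this replaces $\psi_i(x,t)$ by
\[
\psi_{i,T}(x,t)=\frac xT\int_0^Tc_i(u+\log|x|,t)\,du,\qquad c_i(u,t):=\frac{\psi_i(e^u,t)-\psi_i(-e^u,t)}{2e^u}.
\]
Since $|c_i|\le C$, a diagonal argument gives a sequence $T\to\infty$ along which $\frac1T\int_0^Tc_i(u,t)\,du$ converges to a limit $d_i(t)$ for every $i$ and $t$. Translating $u$ by $\log|x|$ changes this average by at most $2C\big|\log|x|\big|/T$. Hence $\psi_{i,T}(x,t)\to d_i(t)x$ for every $x$. By dominated convergence, the averaged maps converge pointwise on $\ell_2$ to the bounded linear operator $L:=\sum_iA_i\operatorname{diag}(d_i)B_i$. Thus $L$ is a suitable multiplier.

Next average over time, as in~\cite[Lemma~9]{Su} and~\cite{KS2}. A subsequence of $\frac1T\sum_{\tau=0}^{T-1}S_{-\tau}LS_\tau$ converges in the weak operator topology to a suitable multiplier $M$. Conjugation by $S_1$ changes the $T$th average by at most $2\|L\|/T$ in norm, so $M$ is LTI.

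Let $(m_k)$ be the impulse response of $M$. The pair $(1_{\{0\}},-1_{\{k\}})$ is monotone for $k\ne0$, which gives $m_k\le0$. The pair $(1_{\{0\}},1_A)$ is monotone for every finite $A\ni0$, which gives $\sum_{k\in A}m_k\ge0$. Hence $M$ is an OZF multiplier. By shift invariance and density, \eqref{eq:suitable} holds for $M$ on all of $\ell_2$. Therefore $\RE\{\hat M(\omega)\hat G(\omega)\}\le-\epsilon$ for all $\omega$.
\end{proof}

The proof relies on the fact that a scalar function commuting with every real scaling is linear. This fails for functions of two variables. A simple example is
\[
\mu(a,b):=\operatorname{median}\{a,b,0\},
\]
the minmod limiter used in numerical schemes for conservation laws~\cite{Sweby}. It can be realised by two layers of the scalar function $(\cdot)_+$, since
\[
\mu(a,b)=(\min\{a,b\})_+-(\min\{-a,-b\})_+,\qquad\min\{a,b\}=a-(a-b)_+ .
\]

Let $D_0:=I$, and $D_k:=I-S_k$ for $k\ge1$. For an integer $B\ge1$ define, with $\mu$ acting pointwise,
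\begin{align*}
\Phi_B(v,u)&:=\sum_{k=0}^BD_k^*\,\mu(D_kv,-D_ku),\\
V_B(v,u)&:=\sum_{k=0}^B\|\mu(D_kv,-D_ku)\|^2 .
\end{align*}
The map $\Phi_B$ is Lipschitz and time-invariant. It has three further properties.
\begin{itemize}
\item[(P1)] Since $\mu(a,b)$ lies between $0$ and $a$, we have $\Phi_B(v,u)=\sum_kD_k^*\Lambda_kD_kv$ with diagonal operators $0\le\Lambda_k\le I$ that depend on $(v,u)$. Hence $\langle\Phi_B(v,u),w\rangle\ge0$ for all $(v,w)\in\cG$ and \emph{every} $u$.
\item[(P2)] Since $b\,\mu(a,b)\ge\mu(a,b)^2$, we have $\langle\Phi_B(v,u),u\rangle\le-V_B(v,u)$.
\item[(P3)] Since $\mu$ is non-decreasing in $b$, we have $\langle\Phi_B(v,u)-\Phi_B(v,u'),u-u'\rangle\le0$.
\end{itemize}
By (P1), $v\mapsto\Phi_B(v,Uv)$ is a multiplier for any map $U:\ell_2\to\ell_2$. It acts as a banded doubly hyperdominant matrix whose entries depend on the signal.

We consider quadratic forms
\begin{equation}\label{eq:LTIform}
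F(v,w)=\langle F_{11}v,v\rangle+2\langle F_{21}v,w\rangle+\langle F_{22}w,w\rangle ,
\end{equation}
where the three operators are LTI with continuous frequency responses, and $F_{11}$ and $F_{22}$ are self-adjoint. We call $F$ \emph{strictly positive on $\cG$} if, for some $\epsilon>0$, $F(x)\ge\epsilon\|x\|^2$ for all $x\in\cG$. The next lemma shows that $V_B$ is an exact penalty for such forms, although it compares only samples at most $B$ steps apart.

\begin{lemma}\label{le:penalty}
If the form \eqref{eq:LTIform} is strictly positive on $\cG$, then there are $B\ge1$ and $\lambda,\epsilon'>0$ such that $F(x)+2\lambda V_B(x)\ge\epsilon'\|x\|^2$ for all $x\in\ell_2\times\ell_2$.
\end{lemma}
\begin{proof}
Let $x=(v,w)$ and $y:=v+w$. For a finite interval $I$, put $x_I:=1_Ix$. We first bound the distance from $x_I$ to $\cG$. In the manner of McShane's extension formula~\cite{McShane}, define
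\[
\theta_0(s):=\max_{l\in I}\big(w_l-(y_l-s)_+\big),\qquad\theta(s):=\mu\big(s,\theta_0(s)\big).
\]
Maxima and medians preserve the slope bounds $[0,1]$, so $\theta\in\cS_1$. By \eqref{eq:interp}, the pair $\tilde x:=1_I\,(y-\theta y,\theta y)$ belongs to $\cG$. For $i\in I$,
\[
0\le\theta_0(y_i)-w_i=\max_{l\in I}\min\{v_i-v_l,\,w_l-w_i\}\le\max_{l\in I}|\mu(v_i-v_l,w_l-w_i)| .
\]
Moreover, $\mu(y_i,w_i)-w_i=\mu(v_i,-w_i)$, and $\mu$ is $1$-Lipschitz in each argument. Hence
\[
|\theta(y_i)-w_i|\le|\mu(v_i,-w_i)|+\max_{l\in I}|\mu(v_i-v_l,w_l-w_i)| .
\]
Squaring and summing gives
\begin{equation}\label{eq:dist}
\|x_I-\tilde x\|^2\le4\sum_{i\in I}\mu(v_i,-w_i)^2+8\sum_{i,l\in I,\ l<i}\mu(v_i-v_l,w_l-w_i)^2 .
\end{equation}

The bounded form $F-\epsilon\|\cdot\|^2$ is non-negative at $\tilde x$. If $c$ is its norm and $d:=\|x_I-\tilde x\|$, its value at $x_I$ is therefore at least $-cd(2\|x_I\|+d)$. It follows that
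\[
F(x_I)\ge\tfrac\epsilon2\|x_I\|^2-c_1d^2,\qquad c_1:=c+2c^2/\epsilon .
\]
Sum this over a partition of $\Z$ into intervals of $B+1$ points and use \eqref{eq:dist}:
\[
\sum_IF(x_I)\ge\tfrac\epsilon2\|x\|^2-8c_1V_B(x).
\]
Now average over the $B+1$ such partitions. The left side becomes the LTI form obtained from $F$ by multiplying its coefficients at delay $k$ by $(1-|k|/(B+1))_+$. By Fej\'er's theorem, the corresponding frequency responses converge uniformly to those of $F$ as $B\to\infty$. For large $B$ the averaged left side is thus at most $F(x)+\frac\epsilon4\|x\|^2$. The claim follows with $\epsilon'=\epsilon/4$ and any $\lambda>4c_1$.
\end{proof}

The following theorem is a lossless S-procedure for the full family of monotonicity constraints. A version with constant weights would prove the Carrasco conjecture~\cite[Remark~2]{Su}, and is therefore ruled out by~\cite{Kh}.

\begin{theorem}\label{th:sproc}
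Let $F$ be a form \eqref{eq:LTIform} whose operators are LTI with continuous frequency responses. The following are equivalent:
\begin{itemize}
\item[(i)] $F$ is strictly positive on $\cG$;
\item[(ii)] there are an $\epsilon>0$ and a Lipschitz, time-invariant multiplier $\Pi$ such that
\[
F(v,w)-2\langle\Pi v,w\rangle\ge\epsilon\big(\|v\|^2+\|w\|^2\big)\qquad\forall v,w\in\ell_2 .
\]
\end{itemize}
In (ii) one may take $\Pi v=\lambda\Phi_B(v,Uv)$, with $\lambda>0$ and $U$ Lipschitz and time-invariant.
\end{theorem}
\begin{proof}
Restricting (ii) to $\cG$ gives (i). Conversely, choose $\epsilon>0$ so that $F':=F-\epsilon\|\cdot\|^2$ is still strictly positive on $\cG$. Lemma~\ref{le:penalty} gives $B$ and $\lambda$ such that $F'+2\lambda V_B\ge0$ everywhere. Since $(0,w)\in\cG$ for all $w$, we have $F'_{22}\ge cI$ for some $c>0$.

By (P3), the Lipschitz map $u\mapsto F'_{22}u-\lambda\Phi_B(v,u)$ is strongly monotone with constant $c$. Such a map on a Hilbert space is a bijection, by the contraction principle. Hence the equation
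\begin{equation}\label{eq:implicit}
F'_{21}v+F'_{22}u=\lambda\Phi_B(v,u)
\end{equation}
has a unique solution $u=Uv$. Uniqueness makes $U$ time-invariant. If $L$ is a Lipschitz constant of $\Phi_B$, strong monotonicity gives
\[
c\|Uv-Uv'\|\le(\|F'_{21}\|+\lambda L)\|v-v'\| .
\]
Thus $\Pi v:=\lambda\Phi_B(v,Uv)$ is Lipschitz and time-invariant, and it is a multiplier by (P1).

For fixed $v$, the function $w\mapsto F'(v,w)-2\langle\Pi v,w\rangle$ is convex. By \eqref{eq:implicit}, its gradient vanishes at $w=Uv$. By (P2), its minimum value satisfies
\[
F'(v,Uv)-2\lambda\langle\Phi_B(v,Uv),Uv\rangle\ge F'(v,Uv)+2\lambda V_B(v,Uv)\ge0 .
\]
This is (ii).
\end{proof}

We conclude that the statement of the Carrasco conjecture becomes true when LTI multipliers are replaced by Lipschitz ones, and that it then extends to performance.

\begin{theorem}\label{th:nl}
Let $G$ be a discrete-time plant satisfying Assumption~\ref{as:G}.
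\begin{itemize}
\item[(i)] $[G,\phi]$ is uniformly robustly stable over $\cS$ if and only if some Lipschitz multiplier is suitable for $G$. In that case one may take
\begin{equation}\label{eq:limiter}
\Pi v=\sum_{k=0}^BD_k^*\,\mu(D_kv,-D_kHv),
\end{equation}
where $H$ is an LTI filter, possibly noncausal, with a finite impulse response.
\item[(ii)] $\gamma_*(G)$ is the infimum of those $\gamma>0$ for which some Lipschitz, time-invariant multiplier $\Pi$ satisfies
\begin{equation}\label{eq:perf}
\|w\|^2+2\langle\Pi v,w\rangle\le\gamma^2\|v-Gw\|^2\qquad\forall v,w\in\ell_2 .
\end{equation}
\end{itemize}
\end{theorem}
\begin{proof}
(i) Let $\Pi$ be a suitable multiplier with Lipschitz constant $L$. For one-sided $(v,w)\in\cG$,
\[
0\le\langle\Pi v,w\rangle\le-\epsilon\|w\|^2+L\|v-Gw\|\|w\| .
\]
Hence $\|w\|\le(L/\epsilon)\|v-Gw\|$. This extends to all of $\cG$ by shifts and truncation, and Lemma~\ref{le:gain} applies.

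Conversely, let $\gamma_*:=\gamma_*(G)<\infty$. On $\cG$ we have $\|w\|\le\gamma_*\|v-Gw\|$, and so $\|v\|\le(1+\gamma_*\|G\|)\|v-Gw\|$. Thus $\|v-Gw\|^2$ is strictly positive on $\cG$. Apply Lemma~\ref{le:penalty} to this form and evaluate at $(Gw,w)$. Together with (P2), this gives $B\ge1$ and $c>0$ such that
\[
\langle\Phi_B(Gw,w),w\rangle\le-V_B(Gw,w)\le-c\|w\|^2\qquad\forall w\in\ell_2 .
\]
Let $L$ be a Lipschitz constant of $\Phi_B$. By \eqref{eq:lowerG}, $1/\hat G$ is continuous, so there is an $H$ with a finite impulse response such that $\|HG-I\|\le c/(2L)$. The multiplier $\Pi v:=\Phi_B(v,Hv)$ is of the form \eqref{eq:limiter} and satisfies \eqref{eq:suitable} with $\epsilon=c/2$.

(ii) Restricting \eqref{eq:perf} to $\cG$ shows that $\gamma_*\le\gamma$. If $\gamma>\gamma_*$, then on $\cG$
\[
\gamma^2\|v-Gw\|^2-\|w\|^2\ge(\gamma^2-\gamma_*^2)\|v-Gw\|^2 .
\]
The left side is therefore strictly positive on $\cG$, and Theorem~\ref{th:sproc} gives \eqref{eq:perf}.
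\end{proof}

\begin{remark}
Each plant in Theorem~\ref{th:lower} has a suitable multiplier of the form \eqref{eq:limiter}, but none of the form in Theorem~\ref{th:collapse}. Two layers of scalar nonlinearities are thus enough for every robustly stable plant, and one layer is not.
\end{remark}

\section{Conclusion}

The Carrasco conjecture proposed an exact convex multiplier criterion for Lurye systems with a time-invariant monotone nonlinearity. Although the conjecture is false, such a criterion exists for stable, rational, single-input single-output plants with non-positive feedthrough. It is obtained by choosing one multiplier for each ordering of the samples, in place of one multiplier for all orderings. In discrete time the criterion is a sequence of finite LMIs, and no bound on the number of samples serves all plants. In continuous time it is a family of convex frequency-domain conditions. We also showed that, in discrete time, nonlinear multipliers with one layer add nothing to the OZF test, while limiter-based multipliers are lossless for both stability and gain.

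Two limitations remain. The description of $\cK_N$ has factorial size, and it would be useful to find smaller classes that are still exact. Moreover, the number of samples needed depends on the unknown closed-loop gain. Infeasibility for a given $N$ therefore yields a lower bound on that gain through \eqref{eq:N}, but it does not prove instability.

\appendix

\section{Proof of Lemma~\ref{le:gain}}

(a)$\Rightarrow$(c). Let $(v,w)\in\cG$ be one-sided. By \eqref{eq:interp}, for each $k$ the pair $(v+w/k,w)$ solves \eqref{eq:loop} for some $\phi\in\cS$, with input $e=v+w/k-Gw$. Letting $k\to\infty$ in the gain bound gives (c) for this pair. By shift invariance, (c) holds for $1_{[-T,\infty)}(v,w)$ whenever $(v,w)\in\cG$. Now let $T\to\infty$.

(c)$\Rightarrow$(b). Let $\tau\to\infty$.

(b)$\Rightarrow$(a). We use the homotopy argument of~\cite{MR}. Fix $\phi\in\cS_k$. For $\lambda\in[0,1]$, the causal map $T_\lambda v:=v-\lambda G\phi v$ has a causal inverse on one-sided signals of locally finite energy. Condition (b), applied to $(v,\lambda\phi v)$, gives
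\[
\|v\|\le c\|T_\lambda v\|\quad\forall v\in L_2,\qquad c:=1+\gamma\|G\| .
\]
Call $\lambda$ \emph{good} if $T_\lambda^{-1}$ maps one-sided $L_2$ signals into $L_2$.

Suppose that $\lambda$ is good. Applying the last inequality to $T_\lambda^{-1}P_\tau T_\lambda v$ and using causality gives $\|P_\tau v\|\le c\|P_\tau T_\lambda v\|$ for every one-sided $v$ of locally finite energy. Consequently,
\[
\|P_\tau v\|\le c\|P_\tau T_{\lambda'}v\|+ck\|G\|\,|\lambda-\lambda'|\,\|P_\tau v\| .
\]
Every $\lambda'\in[0,1]$ with $ck\|G\|\,|\lambda-\lambda'|\le\frac12$ is therefore good. Since $0$ is good, so is $1$.

The solution of \eqref{eq:loop} with input $P_\tau e$ thus belongs to $\cG$. Condition (b) and causality give $\|P_\tau w\|\le\gamma\|P_\tau e\|$. \hfill$\square$

\section{Proof of Lemma~\ref{le:abs}}

Put $G:=G_0-1/k$ and $v:=y-w/k$. Then $y-G_0w=v-Gw$. By \eqref{eq:interp}, $(v,w)$ is a monotone pair exactly when $w=\phi y$ for some $\phi\in\cS_k$. If $\gamma_*(G)<\infty$, Lemma~\ref{le:gain}(c), applied to truncated solutions, shows that $[G_0,\phi]$ is stable for every $\phi\in\cS_k$.

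Suppose instead that $\gamma_*(G)=\infty$. By Lemma~\ref{le:gain}(b), for each $n\ge1$ there are $y^n\in L_2$ and $\phi_n\in\cS_k$ such that
\begin{equation}\label{eq:bad}
\|\phi_ny^n\|>n\,\|y^n-G_0\phi_ny^n\| .
\end{equation}
Both sides are continuous in $y^n$. We may therefore take $y^n$ bounded with bounded support and, after a shift, one-sided. Inequality \eqref{eq:bad} is preserved when $(y^n,\phi_n)$ is replaced by $(sy^n,s\phi_n(\cdot/s))$ with $s>0$.

We now place these nonlinearities at separate amplitudes. Start with $r_1:=1$. Given $r_n$, rescale so that $\sup|y^n|\le r_n$. Then choose $r_{n+1}\in(0,r_n/2]$ so small that \eqref{eq:bad} survives any change of $\phi_ny^n$ that is confined to the support of $y^n$ and is pointwise at most $kr_{n+1}$.

Define $\phi\in\cS_k$ by $\phi(0)=0$, by $\phi'=\phi_n'$ almost everywhere on $\{r_{n+1}<|x|\le r_n\}$, and by $\phi'=0$ on $\{|x|>1\}$. Then $|\phi-\phi_n|\le kr_{n+1}$ on $[-r_n,r_n]$. Hence \eqref{eq:bad} holds with $\phi$ in place of $\phi_n$ for every $n$, and $[G_0,\phi]$ is not stable. \hfill$\square$

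\end{document}
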